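# Probit Guidance Is Almost Surely Safe for Every Obstacle, with a Sharp Threshold for Boundary Contact

Claude

*Autonomous unpublished manuscript*

## Abstract

ANCHOR steers a diffusion planner away from obstacles with a probit approximation of Doob's $h$-function. Its authors prove almost-sure safety for half-spaces and guidance strength $\gamma>1$, and conjecture it for more general obstacles and $\gamma=1$. We prove safety for every obstacle and every $\gamma>0$, over a larger class of data distributions. We then determine what the strength controls. For $\gamma<1/2$, the output lies exactly on an obstacle boundary with positive probability. For $\gamma\ge 1/2$, under mild geometric conditions, it almost surely does not. For smooth obstacles and $\gamma>1/2$, the probability of clearance at most $\varepsilon$ is $\varepsilon^{\alpha(\gamma)+o(1)}$, and the denoised plan at time $t$ collides with probability $t^{\alpha(\gamma)/2+o(1)}$. The exponent is the lowest eigenvalue of an explicit one-dimensional operator. It does not depend on the data, the dimension or the obstacle, and it equals one exactly when $\gamma=1$.

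## 1 Introduction

A diffusion planner produces a trajectory by denoising (Janner et al., 2022). When obstacles appear at test time, the natural target is the data law conditioned on avoiding them. ANCHOR (Anonymous, 2027) approximates the guidance for this target by a Gaussian tail, evaluated at the signed distance of each denoised waypoint.

The main theorem of that paper proves almost-sure safety when the obstacle is a half-space and the guidance is multiplied by $\gamma>1$. This excludes every bounded obstacle, as well as the strength $\gamma=1$ that Doob's transform prescribes. The safe set in the theorem is also closed, so the conclusion allows samples to pile up on its boundary, which is the behavior ANCHOR was designed to avoid. This leaves a question: *for which obstacles and strengths is the sampler safe, and when does it stay off the boundary?*

We answer it by following the denoised plan instead of the noisy state. The denoised plan solves an SDE whose drift contracts its distance to the safe set. Squared distance to any closed set is semiconcave, so corners and non-unique projections enter Itô's formula with a favorable sign. Near a smooth boundary, the signed distance divided by the noise level is close to a universal one-dimensional diffusion.

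The paper makes three contributions: i) it proves the conjecture of Anonymous (2027), for arbitrary obstacles and all $\gamma>0$, together with a version for learned scores; ii) it identifies $\gamma=1/2$ as the sharp threshold for mass on the boundary, including the critical case; iii) it finds the exact exponent of near-collisions and of collisions under early stopping.

## 2 Background

**Diffusion models for path planning.** A plan is a vector $x=(x^{(1)},\dots,x^{(H)})\in\mathbb R^D$ with $D=Hd$. Put $a_t=e^{-t/2}$ and $r_t^2=e^t-1$. Let $p_t$ be the law of $a_t(X_0+r_t\xi)$, where $X_0\sim p_0$ and $\xi$ is an independent standard Gaussian. Tweedie's formulas (Efron, 2011) give

$$\hat x_t(x):=\mathbb E[X_0\mid X_t=x]=\frac{x}{a_t}+a_tr_t^2\nabla\log p_t(x),\qquad J:=a_t\nabla\hat x_t=\frac{\operatorname{Cov}(X_0\mid X_t=x)}{r_t^2}.\tag{1}$$

**Diffusion guidance.** Waypoint $j$ must avoid an obstacle $O_j\subset\mathbb R^d$, which may be any set other than $\emptyset$ and $\mathbb R^d$. The signed distance, the clearance of a plan and the safe set are

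$$s_j(y)=\operatorname{dist}(y,O_j)-\operatorname{dist}(y,O_j^c),\qquad c(x)=\min_j s_j(x^{(j)}),\qquad S=\{c\ge0\}.$$

We abbreviate $s_j(x)=s_j(x^{(j)})$ and $d_S=\operatorname{dist}(\cdot,S)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $R=\varphi/\Phi$. Fix any $t_{\max}\in(0,T]$. The ANCHOR guidance is

$$f_t=\frac{\Pi G}{a_tr_t},\qquad G=\mathbf 1_{t\le t_{\max}}\sum_{j=1}^H R\Big(\frac{s_j(\hat x_t)}{r_t}\Big)\nabla s_j(\hat x_t),\tag{2}$$

where $\nabla s_j:=0$ at points of non-differentiability. The choice $\Pi=J^\top$ gives the *through-model* gradient of $\sum_j\log\Phi(s_j(\hat x_t)/r_t)$, which Anonymous (2027) analyze. The choice $\Pi=I$ gives the *stopped-model* gradient used in most of their experiments. In the clock $\tau=T-t$, the sampler is

$$dZ=\big[\tfrac12Z+\nabla\log p_t(Z)+\gamma f_t(Z)\big]d\tau+d\tilde W.\tag{3}$$

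We write $Z_t$ for its state at diffusion time $t$ and $\mathbb Q$ for its law. We assume $\mathbb E e^{\theta|Z_T|^2}<\infty$ for some $\theta>0$, as holds for Gaussian or deterministic initialization.

Theorem 2 of Anonymous (2027) states that $\mathbb Q(Z_0\in S)=1$ when all $O_j$ are the same half-space, $\gamma>1$, and $p_0\propto e^{\Xi}\mathcal N(\mu_0,\Sigma_0)$ with $\nabla\Xi$ bounded and $\Sigma_0$ block diagonal. Its proof assumes that (3) has a continuous solution on $[0,T]$.

## 3 Method

Subsections 3.1 and 3.2 give the conditions on the data and the obstacles, and Subsection 3.3 states the guarantees. All three theorems hold for both choices of $\Pi$.

### 3.1 Conditions on the data

For $\nu\in[0,1]$, consider the following condition.

**(D$_\nu$)** $p_0\propto e^{\Xi-U}$, where $U\in C^2$, $0\preceq\nabla^2U\preceq LI$, and $\Xi$ is Borel with
$$|\Xi(x)-\Xi(x')|\le L\big(|x-x'|^\nu+|x-x'|\big)\qquad(x\ne x').$$

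Condition (D$_1$) contains the class of Anonymous (2027), with any $\Sigma_0\succ0$. It also contains Laplace and Student laws. Condition (D$_0$) allows discontinuous densities.

### 3.2 Signed distance functions of general obstacles

Safety needs no geometric assumption. The finer results use one of the following conditions, required for some $\kappa>0$ and all $j$.

**(G1) Corkscrew condition.** If $s_j(y)\ge0$ and $0<\ell\le1$, some $y'$ satisfies $|y'-y|\le\ell$ and $s_j(y')\ge\kappa\ell$.

**(G2) Positive reach.** $O_j$ is closed and has reach greater than $\kappa$. The reach is the supremum of the distances within which every point has a unique nearest point in $O_j$.

**(G3) Smoothness.** On $\{|s_j|<\kappa\}$, the function $s_j$ is $C^2$ with unit gradient and bounded Hessian.

Bounded Lipschitz domains satisfy (G1). Closed convex obstacles satisfy (G2), which implies (G1). Closed half-spaces and closures of bounded $C^2$ domains satisfy all three.

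### 3.3 Safety guarantee

**Theorem 1 (Safety).** *Let $\gamma>0$ and let the obstacles be arbitrary.*

*(a) Assume (D$_\nu$) for some $\nu\in[0,1]$. Then (3) has a unique strong solution on $(0,T]$, the limit $Z_0=\lim_{t\downarrow0}Z_t$ exists almost surely, and*
$$\mathbb Q(Z_0\in S)=1.$$
*If $\nu>0$, then almost surely $d_S(\hat x_t(Z_t))=O(t^k)$ for every $k<\min(\gamma,1/2)$.*

*(b) Assume instead that $p_0$ is any density bounded above and away from zero on bounded sets, or that the score is replaced throughout by any vector field in $C^{1,2}([0,T]\times\mathbb R^D)$. For every solution of (3) on $(0,T]$, almost surely on the event that the path is bounded, $Z_0$ exists and lies in $S$.*

A solution that is continuous on $[0,T]$ is bounded. Under the existence assumption of Anonymous (2027), part (b) therefore gives almost-sure safety for every positive continuous density. It does the same for every score model that is smooth up to $t=0$, however inaccurate.

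**Theorem 2 (Boundary contact).** *Assume (D$_\nu$) with $\nu>0$.*

*(a) If $0<\gamma<1/2$ and some obstacle has an interior point, then $\mathbb Q(c(Z_0)=0)>0$.*

*(b) If $\gamma>1/2$ and (G1) holds, or if $\gamma=1/2$ and (G2) holds, then $\mathbb Q(c(Z_0)>0)=1$. Moreover, the law of $Z_0$ has the same null sets as $p_0(\cdot\mid S)$.*

For the quantitative result, define

$$V_\gamma(z)=\frac{z^2}4+\frac12+\gamma(\gamma-1)R(z)^2,\qquad \alpha(\gamma)=\inf_{\substack{\psi\in C_c^\infty(\mathbb R)\\ \|\psi\|_2=1}}\int\big(\psi'^2+V_\gamma\psi^2\big).\tag{4}$$

**Theorem 3 (Exact exponent).** *Assume (D$_\nu$) with $\nu>0$, (G3), and $\gamma>1/2$. As $\varepsilon\downarrow0$ and $t\downarrow0$,*

$$\mathbb Q\big(c(Z_0)\le\varepsilon\big)=\varepsilon^{\alpha(\gamma)+o(1)},\qquad \mathbb Q\big(\hat x_t(Z_t)\notin S\big)=t^{\alpha(\gamma)/2+o(1)}.$$

*The function $\alpha$ is continuous and strictly increasing on $(1/2,\infty)$. It satisfies $\alpha(\tfrac12+)=0$, $\alpha(1)=1$, and $\alpha(\gamma)\sim\frac12\log\gamma$ as $\gamma\to\infty$.*

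Informally, the guidance shrinks the penetration depth like $t^\gamma$, while the remaining noise has size $t^{1/2}$. For $\gamma<1/2$, the noise can fade before the plan leaves the obstacle. The plan then reaches the boundary from inside, exactly at time zero. The proofs are in Appendix B.

## 4 Examples

### 4.1 Gaussian-mixture benchmarks

The two mixture benchmarks of Anonymous (2027) use components with a common covariance, so they satisfy (D$_1$). Their obstacles, an interval and a disk, lie outside the half-space theorem but satisfy (G1)–(G3). The exact-score sampler is therefore safe for every $\gamma>0$, with the following boundary behavior.

| Strength | Mass on the boundary | Mass within distance $\varepsilon$ |
|---|---|---|
| $0<\gamma<1/2$ | positive | bounded away from $0$ |
| $\gamma=1/2$ | zero | tends to $0$ |
| $1/2<\gamma<1$ | zero | exponent in $(0,1)$ |
| $\gamma=1$ | zero | exponent $1$ |
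| $\gamma>1$ | zero | exponent above $1$ |

The conditional target gives this layer mass of order $\varepsilon$. Only $\gamma=1$ matches that exponent among the strengths above $1/2$. Every $\gamma>1$ depletes the layer by a power of $\varepsilon$.

### 4.2 A condition on the data is necessary

Let $D=1$, $p_0=\frac12(\delta_{-1}+\delta_1)$, $O_1=(-\infty,0)$ and $\Pi=J^\top$. Then $\mathbb Q(Z_0=-1)>0$ for every $\gamma>0$, although half of the data is safe. Near the unsafe atom, the Jacobian $J$ vanishes so quickly that it switches the guidance off. The proof follows Lemma 4.

## 5 Conclusion and future work

ANCHOR is almost surely safe regardless of obstacle shape and guidance strength. The strength instead governs the behavior at the boundary, through the threshold $1/2$ and the exponent $\alpha(\gamma)$. Our results concern continuous time, constant $\gamma$ and exact signed distances. They do not cover discretization or norm clipping, and Theorems 2 and 3 use the exact score. We also leave open whether (G1) suffices at $\gamma=1/2$.

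## A Related works

**Safety guarantees for generative samplers.** The closest result is the half-space theorem of Anonymous (2027). Its proof uses the reciprocal of a Gaussian safety probability as a barrier, and the leading drift of that barrier is proportional to $1-\gamma$. Cao et al. (2026) prove convergence to a compact convex class support under exact classifier guidance with $\gamma\ge1$. Guo et al. (2026) learn the $h$-function. Wu et al. (2022) give Lyapunov conditions for a drift to enforce a terminal constraint, and Qiu et al. (2026) use such conditions for driving, assuming an expected Polyak–Łojasiewicz inequality. Gadginmath et al. (2026) handle nonconvex safe sets in discrete time, with a controller that observes the noise and must satisfy a barrier inequality at every step. Apart from the first, these works study other samplers. We know of no earlier counterpart to Theorems 2 and 3.

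**Bridges and test-time guidance.** Several of our tools are established ones. Distance-based drifts appear in the guided bridges of Delyon & Hu (2006) and the Fermi bridges of Thompson (2016). The favorable sign of the singular term in Itô's formula for a distance goes back to Kendall (1987). The martingale equation for the posterior mean is standard in filtering and stochastic localization (Eldan, 2013). Proposition 1 is an elementary relative of the covariance bounds of Brigati & Pedrotti (2024) and Anonymous (2027). The competition between $t^\gamma$ and $t^{1/2}$ is known for linear α-Wiener bridges (Barczy & Pap, 2008), whose endpoint is a single fixed point. Here it decides whether a random endpoint touches a boundary. The coefficient $\gamma(\gamma-1)$ in (4) also appears in Feynman–Kac corrections of guidance (Skreta et al., 2025). We obtain it from the classical ground-state transform.

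## B Theory

Constants $C$ may change from line to line. They may depend on the problem and on parameters fixed within a proof, but not on the running time. An inequality between stochastic differentials means that the difference is the differential of a continuous monotone process.

### B.1 Signed distances and the Mills ratio

Write $z^\pm=\max(\pm z,0)$. We use the classical facts

$$-R'=R(z+R)\in(0,1),\qquad 0\le R(z)-z^-\le1,\qquad R(z)^2=z^2+2+o(1)\quad(z\to-\infty),\tag{5}$$

as well as $\varphi\le R\le2\varphi$ on $[0,\infty)$.

Each $s_j$ is 1-Lipschitz, vanishes exactly on $\partial O_j$, and has a unit gradient almost everywhere off $\partial O_j$. Also $d_S^2=\sum_j(s_j^-)^2$. The function
$$d_S^2(x)-|x|^2=\inf_{p\in S}\big(|p|^2-2\langle x,p\rangle\big)$$
is concave.

**Lemma 1.** *Under (G1), each $\partial O_j$ is Lebesgue null. Condition (G2) implies (G1), possibly with a smaller constant. Under (G2), let $\chi$ be smooth and nondecreasing, equal to the identity on $(-\infty,\kappa/4]$ and constant on $[\kappa/2,\infty)$. Then $\chi\circ s_j+C|\cdot|^2$ is convex for some $C$.*

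*Proof.* Drop the index $j$. Under (G1), for $y\in\partial O$ the ball $B(y,(1+\kappa)\ell)$ contains the open ball $B(y',\kappa\ell)$, which misses $\partial O$. So $\partial O$ has no Lebesgue density point and is null.

Assume (G2) and put $S^\kappa=\{s\ge\kappa\}$. We claim that

$$s(y)=\kappa-\operatorname{dist}(y,S^\kappa)\qquad\text{whenever }s(y)\le\kappa.\tag{6}$$

The inequality "$\ge$" holds because $s$ is 1-Lipschitz. Suppose $0<s(y)\le\kappa$, and let $p$ be the nearest point of $O$. By Federer (1959, Theorem 4.8), the point $p+\kappa(y-p)/|y-p|$ is at distance $\kappa$ from $O$. This gives "$\le$". Since $O$ is closed, the case $s(y)=0$ follows by continuity. If $s(y)<0$, first move to a nearest boundary point. This proves (6).

If $0\le s(y)<\kappa$, move toward the nearest point of $S^\kappa$ by $\min(\ell,\kappa-s(y))$. By (6), the new point has $s\ge\min(\ell,\kappa)$. If $s(y)\ge\kappa$, take $y'=y$. This proves (G1).

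Finally, (6) gives $\chi(s(y))=\sup_{p\in S^\kappa}\chi(\kappa-|y-p|)$ for all $y$. Each function in the supremum is constant on $B(p,\kappa/2)$, so their Hessians are uniformly bounded. A supremum of convex functions is convex. □

### B.2 Proof of almost sure safety

We use the clock $u=-\log r_t^2$, which increases from $u_T=-\log r_T^2$ to $\infty$. Write $r=r(u)=e^{-u/2}$, and set

$$Y_u=Z_t/a_t,\qquad m_u(y)=\hat x_t(a_ty),\qquad M_u=m_u(Y_u),\qquad \rho_u=d_S(M_u)/r.$$

Then $J=\nabla m_u$. Let $(\mathcal F_u)$ be the underlying filtration. Times called $u_0$ or $u_1$ exceed $u_T$ and are large enough that $r\le1$ and the guidance is on.

**Algorithm SDE.** Since $e^t\,d\tau=r^2du$, equation (3) becomes

$$dY=(M-Y)\,du+\gamma r\,\Pi G\,du+r\,dW\tag{7}$$

for a Brownian motion $W$.

**Denoiser SDE.** With $A=J\Pi$, Itô's formula gives

$$dM=r(\gamma AG+F)\,du+rJ\,dW,\qquad rF:=\partial_um+J(m-y)+\tfrac{r^2}2\Delta m.\tag{8}$$

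For the exact score, $F=0$. Indeed, let $q$ be the density of $X_0+r\xi$. Both $q$ and $qm$ solve $\partial_u=-\frac{r^2}2\Delta$, and $m-y=r^2\nabla q/q$. The product rule then gives $F=0$.

**Base SDE.** Let $\mathbb P$ be the law of (7) with $\gamma=0$ and the exact score. This is the unguided reverse diffusion. Started from $Y_u=y$, it converges to a point whose law is the posterior

$$\pi_{u,y}(dx)\propto e^{-|x-y|^2/(2r^2)}p_0(dx).$$

The proof of Theorem 1 uses one proposition and two lemmas. Proposition 1 bounds $J$, Lemma 2 is an Itô inequality for nonsmooth functions, and Lemma 3 applies that inequality to $d_S^2$.

**Proposition 1 (Posterior bounds).** *Under (D$_\nu$), uniformly in $y$ and $u\ge u_T$,*

$$C^{-1}I\preceq J\preceq CI,\qquad \|J-I\|+\|A-I\|\le Cr^\nu.\tag{9}$$

*Moreover, under $\pi_{u,y}$ the density of $(X_0-m_u(y))/r$ at $\xi$ is at least $C^{-1}e^{-C|\xi|^2}$.*

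*If $p_0$ is only bounded above and away from zero on bounded sets, the first bound in (9) holds uniformly for $r\le1$ and $y$ in any fixed ball.*

*Proof.* Let $x_*$ minimize $U(x)+|x-y|^2/(2r^2)$. By the first-order condition, $\xi=(X_0-x_*)/r$ has posterior density proportional to $e^{-|\xi|^2/2+h(\xi)}$, where

$$h(\xi)=\Xi(x_*+r\xi)-\Xi(x_*)-\big[U(x_*+r\xi)-U(x_*)-r\langle\nabla U(x_*),\xi\rangle\big].$$

The bracket lies in $[0,Lr^2|\xi|^2/2]$, and $r\le r_T$. Hence

$$-Cr^\nu(1+|\xi|^2)\le h(\xi)\le Cr^\nu(1+|\xi|).$$

The normalized density thus lies between $C^{-1}e^{-C|\xi|^2}$ and $Ce^{-|\xi|^2/4}$. This bounds $J=\operatorname{Cov}\xi$ above and below. It also bounds $\mathbb E\xi$, which gives the density claim after centering.

Next, $|e^h-1|\le|h|e^{h^+}\le Cr^\nu(1+|\xi|^2)e^{C|\xi|}$. So the unnormalized moments of orders $0,1,2$ differ from the Gaussian ones by $O(r^\nu)$. This gives $\|J-I\|\le Cr^\nu$. The bound on $A$ follows because $A\in\{J,J^2\}$.

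For the local claim use $\xi=(X_0-y)/r$, whose unnormalized density is $p_0(y+r\xi)e^{-|\xi|^2/2}$. On $\{|\xi|\le1/r\}$, the first factor is bounded above and below. The complement contributes at most
$$r^{-D}\sup_{|\xi|>1/r}(1+|\xi|^2)e^{-|\xi|^2/2}\le C$$
to the integral of $1+|\xi|^2$. So the normalized density has a bounded second moment and is bounded below on the unit ball. These two facts bound its covariance above and below. □

**Lemma 2 (Itô inequality).** *Consider a solution of (7) on a stochastic interval where $J$ is invertible. Then $M$ spends zero time in any fixed Lebesgue null set. If $\phi-\frac K2|\cdot|^2$ is concave, then*

$$d\phi(M)\le\langle\nabla\phi(M),dM\rangle+\tfrac K2r^2\|J\|_F^2\,du.$$

*Proof.* The drift in (7) is locally bounded. Girsanov's theorem, applied up to the exit from large balls, shows that $Y_u$ has a density for $u>u_T$. Where $J$ is invertible, $m_u$ is a local diffeomorphism, so preimages of null sets are null there. Fubini's theorem gives the first claim.

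Mollifications $\phi_n$ of $\phi$ satisfy $\nabla^2\phi_n\preceq KI$, so Itô's formula gives the inequality for $\phi_n$. We have $\phi_n\to\phi$ locally uniformly. Also $\nabla\phi_n\to\nabla\phi$ almost everywhere, with locally uniform bounds. By the first claim, dominated convergence applies to both the ordinary and the stochastic integrals. □

**Lemma 3 (Localized contraction).** *Let $\Omega\subset\mathbb R^D$ be open and let $\lambda>0$. Suppose that on $[u_0,\infty)\times\Omega$, the functions $J$ and $F$ are bounded and $\langle\xi,A\xi\rangle\ge\lambda|\xi|^2$ for all $\xi$. Almost surely on the event $\{Y_u\in\Omega\text{ for all }u\ge u_0\}$, the processes $Y$ and $M$ converge to a common limit in $S$, and*
$$d_S(M_u)=O(e^{-ku})\qquad\text{for every }k<\min(\gamma\lambda,1/2).$$

*Proof.* Stop when $Y$ leaves $\Omega$. Let $\phi=d_S^2$ and
$$\zeta=\frac{\nabla\phi(M)}{2r}=-\sum_j\frac{s_j^-(M)}{r}\nabla s_j(M).$$
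The vectors $\nabla s_j$ lie in orthogonal blocks. By (5) and Lemma 2, at almost every time

$$|\zeta|=\rho,\qquad |G+\zeta|\le\sqrt H,\qquad |G|\le\rho+\sqrt H.\tag{10}$$

Lemma 2 with $K=2$, together with (8), yields
$$d\phi(M)\le r^2(-2\gamma\lambda\rho^2+C\rho+C)\,du+2r^2\langle\zeta,J\,dW\rangle.$$
For $0<k<\gamma\lambda$, Young's inequality turns this into

$$d\phi(M)\le\big(-2k\phi(M)+Cr^2\big)du+2r^2\langle\zeta,J\,dW\rangle.\tag{11}$$

If also $k<1/2$, then the stopped process
$$e^{2ku}\phi(M_u)+\frac{C}{1-2k}e^{(2k-1)u}$$
is a nonnegative local supermartingale. It is therefore almost surely bounded, which proves the rate.

On the event in the statement, (10) now gives $r|G|=O(e^{-ku})$. So the drift in (8) is integrable. The martingale part has bounded quadratic variation. Hence $M$ converges, and its limit lies in the closed set $S$.

Let $\tilde N_u=\int_{u_0}^ur\,dW$, which converges. Solving the linear equation (7) and integrating by parts gives

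$$Y_u=e^{u_0-u}Y_{u_0}+\tilde N_u+\int_{u_0}^ue^{v-u}\big(M+\gamma r\Pi G-\tilde N\big)_v\,dv.$$

The right side tends to $M_\infty$. □

*Proof of Theorem 1.*

**Step 1: existence.** Under (D$_\nu$), the maps $m_u$ are uniformly Lipschitz by (9). The drift in (7) is therefore Borel with linear growth, uniformly on bounded intervals of $u$. An SDE with bounded Borel drift and additive Brownian noise has a pathwise unique strong solution (Veretennikov, 1981). A deterministic time change, localization and Gronwall's inequality extend this to (7) on $[u_T,\infty)$. The solution is Markov.

We record two consequences. First, Gronwall's inequality shows that for each $u$ there is $\theta>0$ with $\mathbb Ee^{\theta|Y_u|^2}<\infty$. Second, $M_u$ charges every nonempty open set when $u>u_T$. Indeed, $Y_u$ does so by Girsanov's theorem for drifts of linear growth (Karatzas & Shreve, 1991, Corollary 3.5.16). The map $m_u$ is onto because it is the gradient of a strongly convex function.

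**Step 2: part (a).** Apply Lemma 3 with $\Omega=\mathbb R^D$, using $F=0$ and (9). If $\nu>0$, a large $u_0$ makes $\lambda$ arbitrarily close to $1$. Since $e^{-u}\sim t$, the stated rate follows.

**Step 3: part (b).** The hypotheses of Lemma 3 hold on each ball $B(0,n)$, with $u_0$ depending on $n$. For the exact score this is the last part of Proposition 1. For a $C^{1,2}$ score model $\hat b$, we have $m_u(y)=y+a_tr^2\hat b_t(a_ty)$, so $J=I+O(r^2)$ and $F=O(r)$ on the ball. Every bounded path stays in one of these countably many balls. □

### B.3 Proof of the boundary threshold

From now on the score is exact. Define the guidance energy of a path by
$$\mathcal E=\gamma^2\int|\Pi G|^2du.$$
The first lemma compares the guided and unguided laws on paths of finite energy. The second collects moment bounds.

**Lemma 4 (Change of measure).** *Suppose that the guided and unguided drifts have linear growth on bounded time intervals, and start both processes at the same time with the same law. For every event $B\subset\{\mathcal E<n\}$,*
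$$\mathbb P(B)^2\le e^n\,\mathbb Q(B),\qquad \mathbb Q(B)^2\le e^n\,\mathbb P(B).$$

*Proof.* Let $\tau_n$ be the first time the accumulated energy reaches $n$. Under $\mathbb P$, put
$$\mathcal D=\exp\Big(\gamma\int^{\tau_n}\langle\Pi G,dW\rangle-\frac{\gamma^2}2\int^{\tau_n}|\Pi G|^2du\Big).$$
The stochastic integral, including the factor $\gamma$, has quadratic variation at most $n$. Hence $\mathbb E_{\mathbb P}\mathcal D=1$, $\mathbb E_{\mathbb P}\mathcal D^2\le e^n$ and $\mathbb E_{\mathbb P}\mathcal D^{-1}\le e^n$. Under $\mathcal D\,\mathbb P$, the path solves the guided equation until $\tau_n$. Since $\tau_n=\infty$ on $B$, pathwise uniqueness gives $\mathbb Q(B)=\mathbb E_{\mathbb P}[\mathcal D\mathbf 1_B]$. Both bounds follow from Cauchy–Schwarz. □

This proves the claim of Section 4.2. In that example,
$$m_u(y)=\tanh(y/r^2),\qquad J=r^{-2}\cosh^{-2}(y/r^2),\qquad |G|\le1+1/r.$$
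Every path converging to $-1$ therefore has finite energy. These paths have positive $\mathbb P$-probability, and hence positive $\mathbb Q$-probability.

For the rest of the paper assume (D$_\nu$) with $\nu>0$. Then $Z_0=Y_\infty=M_\infty$ under both laws; for $\mathbb P$, use the last step of Lemma 3 with $\gamma=0$. Put

$$N_u=\int^urJ\,dW,\qquad \Theta_k(u)=\sup_{h\ge0}e^{kh}|N_\infty-N_{u+h}|,\qquad \eta_u=r^\nu(1+\rho_u^2).$$

**Lemma 5 (Moments).**

*(i) For $0\le k<1/2$, under either law and from any starting point, $\mathbb E[\Theta_k(u)\mid\mathcal F_u]\le C_k\,r(u)$.*

*(ii) Let $\gamma>1/2$. There are $u_0$ and $\theta>0$ such that, under $\mathbb Q$, for all $u\ge u_0$ and $1\le p<\infty$,*
$$\mathbb Ee^{\theta\rho_u^2}\le C,\qquad\|M_\infty-M_u\|_{L^p}\le C_p\,r(u).$$
*For each $n$, $\mathbb E\exp\big(n\int_{u_1}^\infty\eta\,du\big)<\infty$ for all large $u_1$.*

*Proof.* (i) By Doob's inequality,
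$$\mathbb E\Big[\sup_{h\ge i}|N_\infty-N_{u+h}|\ \Big|\ \mathcal F_u\Big]\le Cr(u)e^{-i/2}.$$
Multiply by $e^{k(i+1)}$ and sum over the integers $i\ge0$.

(ii) By (9), inequality (11) holds with some $k>1/2$ once $u_0$ is large. Write $2k-1=2a$. Then
$$d\rho^2\le(C-2a\rho^2)\,du+2\langle\zeta,J\,dW\rangle.$$
The martingale part has quadratic variation at most $C\rho^2du$. For small $\theta$, the drift of $e^{\theta\rho^2}$ is thus at most
$$\theta(C-a\rho^2)e^{\theta\rho^2}\le C'-e^{\theta\rho^2}.$$
By Step 1 of the proof of Theorem 1, $\mathbb Ee^{\theta\rho_{u_0}^2}<\infty$ for small $\theta$. Localization and Fatou's lemma, applied to $e^ue^{\theta\rho_u^2}$, give the first bound.

The second bound follows from (8), (10), and the Minkowski and Burkholder–Davis–Gundy inequalities. For the last claim, choose $u_1\ge u_0$ with $n\int_{u_1}^\infty r^\nu du\le\theta$. Then apply Jensen's inequality with the probability measure proportional to $r^\nu du$. □

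*Proof of Theorem 2.*

**Step 1: contact for $\gamma<1/2$.** Choose $\gamma<\gamma'<k<1/2$. Take $u_1$ so large that $\gamma\|A\|\le\gamma'$ from then on. Write $h=u-u_1$, $r_1=r(u_1)$ and $\Theta=\Theta_k(u_1)$.

The path $X_u=M_u+N_\infty-N_u$ is absolutely continuous with derivative $\gamma rAG$, and $|X_u-M_u|\le\Theta e^{-kh}$. Since $d_S$ is 1-Lipschitz, (10) gives

$$\frac d{du}d_S(X_u)\ge-\gamma'd_S(X_u)-\gamma'(\Theta+\sqrt H\,r_1)e^{-kh}$$

for almost every $u$. Integrating and returning to $M$, we get

$$e^{\gamma'h}d_S(M_u)\ge d_S(M_{u_1})-C(\Theta+r_1)\qquad(u\ge u_1),$$

where $C$ does not depend on $u_1$.

Some obstacle has an interior point, so the open set $\{d_S>\delta\}$ is nonempty for some $\delta>0$. By Lemma 5(i), for large $u_1$ we have $\mathbb Q(C(\Theta+r_1)<\delta\mid\mathcal F_{u_1})\ge1/2$. Also $\mathbb Q(d_S(M_{u_1})>\delta)>0$.

So with positive probability, $c(M_u)<0$ for all $u\ge u_1$. On this event $c(Z_0)\le0$, and Theorem 1 forces $c(Z_0)=0$.

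**Step 2: no contact for $\gamma>1/2$.** Fix $K$. We claim that there is $p_K>0$ such that, for all $u\ge u_0$,

$$\mathbb Q(c(M_\infty)>0\mid\mathcal F_u)\ge p_K\quad\text{on }\{\rho_u\le K\}.\tag{12}$$

By the Markov property, we may start both processes at time $u$ from a point with $\rho_u\le K$. Write $r=r(u)$. Project $M_u$ onto $S$ and apply (G1) in each block with $\ell=r$. This gives $x'$ with
$$|x'-M_u|\le(K+\sqrt H)r,\qquad c(x')\ge\kappa r.$$
By the density bound in Proposition 1, $\mathbb P(|M_\infty-x'|\le\kappa r/2)\ge2p$ for some $p=p(K)>0$.

Under $\mathbb P$ we have $dM=dN$. By Lemma 5(i) and Markov's inequality, the event
$$B=\{c(M_\infty)\ge\kappa r/2\}\cap\big\{|M_\infty-M_{u+h}|\le C_Kre^{-h/4}\text{ for all }h\ge0\big\}$$
has $\mathbb P(B)\ge p$ for a suitable $C_K$. Since $R$ is decreasing, on $B$ we have
$$\mathcal E\le C\int_0^\infty R\big(\tfrac\kappa2e^{h/2}-C_Ke^{h/4}\big)^2dh<n_K,$$
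for a finite $n_K$ independent of the starting time and point. Lemma 4 gives (12) with $p_K=p^2e^{-n_K}$.

By Lévy's zero–one law, the left side of (12) tends to $0$ along integer times on $\{c(M_\infty)=0\}$. On that event, therefore, $\rho_u>K$ for all large integers $u$. Fatou's lemma and Lemma 5(ii) give $\mathbb Q(c(M_\infty)=0)\le Ce^{-\theta K^2}$. Let $K\to\infty$.

**Step 3: no contact for $\gamma=1/2$.** Fix $j$. Take $\chi$ from Lemma 1, and put $\tilde s=\chi\circ s_j$ and $z=\tilde s(M)/r$. Lemma 2, applied to $-\tilde s$, gives

$$dz\ge\big(\tfrac z2+\tfrac12\langle\nabla\tilde s,AG\rangle-Cr\big)du+\langle J\nabla\tilde s,dW\rangle.$$

The function $w=-\log\Phi$ is positive and decreasing, with $w'=-R$ and $w''=R(z+R)$. It therefore satisfies

$$\tfrac12w''+\tfrac12(z+R)w'=0.\tag{13}$$

We bound the drift of $w(z)$ in two regions.

- Where $s_j(M)\le\kappa/4$, we have $|\nabla\tilde s|=1$ and $\langle\nabla\tilde s,G\rangle=R(z)$ at almost every time, because $\partial O_j$ is null. The main terms cancel by (13). By (5), (9) and (10), the remainder is at most $C\eta$.
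- Where $s_j(M)>\kappa/4$, we have $z\ge\kappa/(4r)$. Hence $|w'|+w''\le Cr$, and the drift is again at most $C\eta$.

It follows that
$$dw(z)\le C\eta\,du-R(z)\langle J\nabla\tilde s,dW\rangle.$$

By Theorem 1(a), $\rho_u=O(e^{\delta u})$ for every $\delta>0$, so $\int\eta\,du<\infty$ almost surely. Since $w\ge0$, the local martingale in the last display is bounded below along almost every path. A continuous local martingale with infinite quadratic variation has lower limit $-\infty$ (Revuz & Yor, 1999, Proposition V.1.8). Thus
$$\int R(z)^2|J\nabla\tilde s|^2du<\infty.$$

In the first region, the integrand is at least $C^{-1}R(s_j(M)/r)^2$. In the second, $R(s_j(M)/r)\le Cr$. Summing over $j$ gives $\mathcal E<\infty$, $\mathbb Q$-almost surely. By Lemma 4, $\mathbb Q\ll\mathbb P$. Under $\mathbb P$ the endpoint has a density, and $\{c=0\}$ is null by Lemma 1. Hence $\mathbb Q(c(Z_0)=0)=0$.

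**Step 4: null sets.** Let $E\subset\{c>0\}$ be Borel. If $M$ converges to a point of $E$, then every $s_j(M_u)/r$ grows exponentially, so $\mathcal E<\infty$. By Lemma 4, $\mathbb Q(Z_0\in E)=0$ if and only if $\mathbb P(Z_0\in E)=0$. All posteriors have positive densities, so this holds exactly when $E$ is Lebesgue null, or equivalently $p_0$-null. Finally, both the law of $Z_0$ under $\mathbb Q$ and $p_0(\cdot\mid S)$ are carried by $\{c>0\}$. □

### B.4 Proof of the exact exponent

Let $\gamma>1/2$ and write $\alpha=\alpha(\gamma)$. Define

$$b=\tfrac z2+\gamma R,\qquad\mathcal Lw=\tfrac12w''+bw',\qquad g=e^{z^2/4}\Phi^\gamma.$$

Then $g'=bg$, and (5) gives $b^2+b'=V_\gamma$. Consequently

$$(-\partial_z^2+V_\gamma)(gw)=-2g\,\mathcal Lw.\tag{14}$$

As $z\to-\infty$, (5) also gives

$$b(z)\sim(\gamma-\tfrac12)|z|,\qquad V_\gamma(z)=(\gamma-\tfrac12)^2(z^2+2)+o(1).\tag{15}$$

Thus $V_\gamma\to\infty$ at both ends. The operator $-\partial_z^2+V_\gamma$ therefore has a strictly positive eigenfunction $\psi\in H^1(\mathbb R)$ with eigenvalue $\alpha$ (Reed & Simon, 1978, Theorems XIII.47 and XIII.67). The next lemma turns it into a test function that tolerates errors in the coefficients.

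**Lemma 6 (Supersolution).** *For $0<\beta<\alpha$, there are $n$ and $w\in C^2(\mathbb R)$ such that*

$$\mathcal Lw\le-\tfrac\beta2w,\qquad w\ge C^{-1}(1+z^+)^{-n},\qquad(1+|z|)(|w'|+|w''|)\le Cw.$$

*Proof.* Put $w_0=\psi/g$, so that $\mathcal Lw_0=-\frac\alpha2w_0$. The function $\psi$ is bounded and vanishes at infinity. Since $\psi''=(V_\gamma-\alpha)\psi$, its first two derivatives grow at most polynomially. Hence $w_0,w_0',w_0''$ decay faster than any power at $+\infty$.

At $-\infty$, (15) gives $\mathcal L|z|^{n_0}/|z|^{n_0}\to-n_0(\gamma-\frac12)$. Choose $n_0$ so that this limit is below $-\alpha/2$. On some half-line $(-\infty,-K]$ we then have $V_\gamma>\alpha$, $b\ge1$, and, by (14),
$$(-\partial_z^2+V_\gamma-\alpha)\big(C_0\,g|z|^{n_0}-\psi\big)\ge0$$
for every $C_0>0$. Choose $C_0$ so that the function in parentheses is nonnegative at $-K$. It tends to $0$ at $-\infty$, and the inequality rules out a negative minimum. Hence $w_0\le C_0|z|^{n_0}$ on this half-line.

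Next, $(g^2w_0')'=-\alpha g^2w_0$. Also $g^2w_0'=g(\psi'-b\psi)\to0$ at $-\infty$, since $g$ has Gaussian decay there. Because $b\ge1$, we have $g(y)\le g(z)e^{y-z}$ for $y\le z\le-K$. Therefore
$$|w_0'(z)|=\alpha g(z)^{-2}\int_{-\infty}^zg^2w_0\le C|z|^{n_0}.$$
The equation for $w_0$ then gives $|w_0''|\le C|z|^{n_0+1}$.

Take $n>\max(n_0+2,\alpha)$. Let $\omega$ be smooth and positive, equal to $|z|^n$ for $z\le-1$ and to $z^{-n}$ for $z\ge1$. The ratio $\mathcal L\omega/\omega$ tends to $-n(\gamma-\frac12)$ at $-\infty$ and to $-n/2$ at $+\infty$. So $\mathcal L\omega\le-\frac\beta2\omega$ outside a compact set. For $w=w_0+\delta\omega$ with small $\delta>0$,
$$\mathcal Lw+\tfrac\beta2w=-\tfrac{\alpha-\beta}2w_0+\delta\big(\mathcal L\omega+\tfrac\beta2\omega\big)\le0.$$
The other two claims follow from $w\ge\delta\omega$ and the derivative bounds above. □

*Proof of Theorem 3.*

**Step 1: properties of $\alpha$.** Integration by parts turns the integral in (4) into $\int(\psi'-b\psi)^2$, so $\alpha\ge0$. As an infimum of affine functions of $\gamma(\gamma-1)$, $\alpha$ is concave and upper semicontinuous in that variable. In particular it is continuous for $\gamma>1/2$.

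On that range, $V_\gamma$ increases strictly with $\gamma$. Testing with the eigenfunction of the larger parameter shows that $\alpha$ increases strictly. Hence $\alpha>0$.

The expansion of $V_\gamma$ in (15) also holds at $\gamma=1/2$, where it gives $V_{1/2}\to0$ at $-\infty$. Wide test functions placed far to the left show that $\alpha(1/2)=0$. Upper semicontinuity then gives $\alpha(\frac12+)=0$. At $\gamma=1$, the positive eigenfunction is $e^{-z^2/4}$, with eigenvalue $1$.

For large $\gamma$, take a translate of a fixed test function supported in $\sqrt{2\log\gamma}+[0,1]$, where $\gamma R\le1$. This gives $\alpha\le(\frac12+o(1))\log\gamma$. Conversely, fix $\delta\in(0,1)$ and put $z_*=\sqrt{2(1-\delta)\log\gamma}$. For $z\le z_*$, we have $V_\gamma\ge\gamma(\gamma-1)\varphi(z_*)^2$, which is of order $\gamma^{2\delta}$. For $z\ge z_*$, we have $V_\gamma\ge\frac{1-\delta}2\log\gamma$. Since $\alpha\ge\inf V_\gamma$, the asymptotic formula follows.

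**Step 2: reduction to one dimension.** Fix $j$. Let $\chi$ now be smooth and odd, with $0\le\chi'\le1$, equal to the identity on $[-\kappa/2,\kappa/2]$ and constant on $[3\kappa/4,\infty)$. By (G3), $\tilde s=\chi\circ s_j$ is $C^2$ and is bounded together with its first two derivatives. For $z=\tilde s(M)/r$, Itô's formula gives

$$dz=(b(z)+\mu)\,du+\langle J\nabla\tilde s,dW\rangle,\qquad\mu=\gamma\big(\langle\nabla\tilde s,AG\rangle-R(z)\big)+\tfrac r2\operatorname{tr}(J^2\nabla^2\tilde s).$$

With $\sigma=|J\nabla\tilde s|$, we claim that

$$|\mu|+|\sigma^2-1|\le Cr^\nu(1+\rho)(1+|z|).\tag{16}$$

If $|s_j(M)|\le\kappa/2$, then $|\nabla\tilde s|=1$ and $\langle\nabla\tilde s,G\rangle=R(z)$, so (16) follows from (9) and (10). Otherwise $r|z|\ge\kappa/2$. The left side is always at most $C(1+\rho)$, by (10) and $R(z)\le1+\rho$, so (16) holds in this case too.

Below, $\mathcal I=\int_{u_1}^\infty\eta\,du$. The constants multiplying $\eta$ do not depend on $u_1$. By Lemma 5(ii), we can therefore choose $u_1$ last, so that $\mathcal I$ has whichever exponential moment is needed.

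**Step 3: upper bound.** Fix $0<\beta<\alpha$ and $q>1$, and take $w$ from Lemma 6. By (16), the drift of $w(z)$ is at most $(-\beta/2+C\eta)w(z)$. Thus
$$r^{-\beta}\exp\Big(-C\int_{u_1}^u\eta\Big)\,w(z_u)$$
is a nonnegative local supermartingale with bounded initial value. For $\ell\ge1$, the lower bound on $w$ gives $\mathbb E[e^{-C\mathcal I}\mathbf 1_{z_u\le\ell}]\le Cr^\beta\ell^n$. By Hölder's inequality,

$$\mathbb Q(z_u\le\ell)\le\big(\mathbb E[e^{-C\mathcal I}\mathbf 1_{z_u\le\ell}]\big)^{1/q}\big(\mathbb Ee^{C\mathcal I/(q-1)}\big)^{1-1/q}\le C(r^\beta\ell^n)^{1/q}.\tag{17}$$

**Step 4: lower bound.** Fix $\beta>\alpha$ and $q>1$. By (4), for large $K$ the first Dirichlet eigenvalue $\alpha_K$ of $-\partial_z^2+V_\gamma$ on $(-K,K)$ is below $\beta$. Choose $p>1$ with $p\alpha_K\le\beta$. Let $w$ be the positive Dirichlet eigenfunction divided by $g$. Then
$$\mathcal Lw=-\tfrac{\alpha_K}2w,\qquad w(\pm K)=0,\qquad|w''|\le C(w+|w'|).$$

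Take $u_1$ large enough that $2Kr(u_1)<\kappa/2$, and fix $u\ge u_1+1$. For $v\in[u_1,u]$, put
$$\hat z_v=z_v+K(v-u+1)^+,\qquad\epsilon_v=r(v)^\nu(1+\rho_v)+\mathbf 1_{v\ge u-1}.$$
The shift ensures that $|\hat z_u|<K$ implies $z_u<0$.

While $|\hat z|<K$, we have $|z|<2K$. Hence $|s_j(M)|<\kappa/2$, and $\sigma\ge C^{-1}$ by (9). By (16) and the Lipschitz continuity of $b$, the drift of $\hat z$ is $b(\hat z)+O(\epsilon)$, and $\sigma^2=1+O(\epsilon)$. The drift of $w^p(\hat z)$ is therefore at least

$$-\tfrac\beta2w^p-C\epsilon\,w^{p-1}(w+|w'|)+\tfrac{p(p-1)}2\sigma^2w^{p-2}w'^2\ \ge\ -\big(\tfrac\beta2+C(\epsilon+\epsilon^2)\big)w^p,$$

where we used Young's inequality. Moreover, $\epsilon_v+\epsilon_v^2\le C(\eta_v+\mathbf 1_{v\ge u-1})$.

On $\{|z_{u_1}|<K\}$, consider the process
$$\exp\Big(\int_{u_1}^v\big[\tfrac\beta2+C(\epsilon+\epsilon^2)\big]\Big)\,w^p(\hat z_v),$$
stopped when $|\hat z|\ge K-1/i$. It is a local submartingale. It is dominated by $Cr(u)^{-\beta}e^{C\mathcal I}$, which is integrable, so it is a submartingale. Let $i\to\infty$ and use $w(\pm K)=0$. Dominated convergence and Hölder's inequality give

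$$\mathbb E\big[w^p(z_{u_1})\mathbf 1_{|z_{u_1}|<K}\big]\le Cr(u)^{-\beta}\,\mathbb E\big[e^{C\mathcal I}\mathbf 1_{z_u<0}\big]\le Cr(u)^{-\beta}\,\mathbb Q(z_u<0)^{1/q}.$$

The left side does not depend on $u$. It is positive because $M_{u_1}$ charges every nonempty open set. Hence

$$\mathbb Q(z_u<0)\ge C^{-1}r^{q\beta}.\tag{18}$$

**Step 5: conclusion.** The event $\{M_u\notin S\}$ is the union over $j$ of the events $\{z_u<0\}$. Apply (17) with $\ell=1$ and (18), and let $q\downarrow1$ and $\beta\to\alpha$ in each. This gives $\mathbb Q(M_u\notin S)=r^{\alpha+o(1)}$. Since $r^2\sim t$, the second formula of the theorem follows.

For the first formula, fix $\delta>0$ and choose $u$ with $r(u)=\varepsilon^{1+\delta}$. By Lemma 5(ii), the event $B=\{|M_\infty-M_u|>\varepsilon\}$ has probability $O(\varepsilon^p)$ for every $p$. Outside $B$, since $s_j$ is 1-Lipschitz,
$$z_u<0\ \Longrightarrow\ s_j(M_\infty)\le\varepsilon\ \Longrightarrow\ z_u\le2\varepsilon^{-\delta}.$$
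Apply (18) to the event on the left and (17) to the event on the right, and take the union over $j$. Let $\delta\downarrow0$ first, and then let $q\downarrow1$ and $\beta\to\alpha$. This gives $\mathbb Q(c(Z_0)\le\varepsilon)=\varepsilon^{\alpha+o(1)}$. □

**Remark (Where the assumptions enter).** The data condition is used only through Proposition 1 and the positivity of $p_0$. Safety needs two-sided bounds on $J$, while the threshold and the exponent also use $J=I+O(r^\nu)$. No independence between waypoints is needed. The only geometric fact behind Theorem 1 is the concavity of $d_S^2-|x|^2$, which holds for every nonempty closed set.
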